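# Sharp Convergence Rates for Flow Matching with Mixture Latents and Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching (FM) fits a velocity field by regression along a path from a latent distribution to the data. The covariance of this path controls the speed of gradient descent. Ding et al. recently bounded its condition number when latent and data are mixtures of Gaussians (MoGs) whose modes are close and coupled one to one, which gives a convergence rate for affine velocity fields. In this paper, we determine the worst-case rate without these restrictions. Our bound holds for every data distribution with finite second moment, under global or class-conditional optimal transport, solved exactly or on mini-batches of any size. It is never worse than the earlier bound, can be better by an unbounded factor, and is optimal for each of these couplings, including its constant. We further prove that every one-dimensional marginal of the path is at least as spread out as an explicit Gaussian. This yields linear convergence for nonlinear velocity fields that are affine on the cells of an arbitrary partition of space and time.

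**Keywords:** Flow Matching · Optimal Transport · Gradient Descent

## 1 Introduction

Flow matching (FM) [2,10,11] trains a generative model by pairing a latent sample $x_0$ with a data sample $x_1$ and predicting $x_1-x_0$ from $x_t=(1-t)x_0+tx_1$. For an affine predictor, the number of gradient descent (GD) steps scales with the condition number of $\Sigma_t=\mathrm{Cov}(x_t)$.

Both the pairing and the latent distribution can be designed to make FM more efficient. Optimal transport (OT) on mini-batches shortens the paths [14,15]. Parsimonious Flow Matching (PFM), due to Ding et al. [7], combines OT with a mixture of Gaussians (MoG) fitted to the data, and raises the eigenvalues of each mode covariance to a floor $\tau$.

The main theorem of [7] bounds $\kappa(\Sigma_t)$ in a model where $\Sigma_t$ has a closed form. There, the data is an MoG, and each data mode is the image of one latent mode under a linear map close to the identity. The closed form is lost for non-Gaussian data, for global OT, and for mini-batch OT. Moreover, OT can create negative correlations in some directions, so $\Sigma_t$ can be nearly singular even when $\Sigma_0$ and $\Sigma_1$ are nearly isotropic (Proposition 1). This raises two questions:

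**(Q1)** What is the best convergence rate that the mode covariances guarantee, for arbitrary data and the couplings used in practice?

**(Q2)** Does such a guarantee extend to velocity fields rich enough to approximate the true one?

Existing answers rely on explicit formulas. Altschuler et al. [3] give sharp bounds on the extreme eigenvalues for OT between Gaussians. Ahamed et al. [1] treat Gaussian and MoG data under the independent coupling, assuming in the mixture case that the component assignments are known. We know of no earlier answer to either question for global or mini-batch OT between mixtures. Further related work is discussed in §A.

**Contributions.** We answer both questions.

- *Convergence rate* (§3.2): We bound the largest eigenvalue of $\Sigma_t$ and the sum of its $k$ smallest eigenvalues for every $k$ (Theorem 1). The result needs no closeness, separation or correspondence of modes. It implies the rate of [7, Theorem 1], and it gives $\kappa(\Sigma_t)\le(1+\|\Sigma_1\|/\tau)/(1-t)^2$ for PFM on every dataset and at every batch size.
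- *Optimality* (§3.3): We show that the bounds cannot be improved, for exact OT or for any batch size (Theorem 2).
- *Nonlinear velocity fields* (§3.4): We prove a dimension-free anti-concentration inequality for $x_t$, which is sharp for exact OT (Theorem 3). From it we derive linear convergence for piecewise affine velocity fields (Theorem 4).

## 2 Preliminary

This section fixes the training problem and the couplings analyzed in §3. All distributions are on $\mathbb R^d$ and have finite second moments. We write $s=1-t$. The eigenvalues of a symmetric matrix are $\lambda_1\le\lambda_2\le\cdots$, and $\kappa$ is the ratio of the largest to the smallest.

### 2.1 FM as Least Squares

Let $(x_0,x_1)$ be a coupling of the latent $q_0$ and the data $q_1$, and let $y=x_1-x_0$. As in [7], we assume $\mathbb Ex_0=\mathbb Ex_1=0$. An affine velocity field is then trained at time $t$ by minimizing

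$$\mathcal L_t(A)=\mathbb E\|Ax_t-y\|^2.\tag{1}$$

The following standard fact reduces convergence to eigenvalue bounds; see [7, Lemma 3] and §B.1.

**Lemma 1.** *Let $\mathcal L(A)=\mathbb E\|Ah-y\|^2$, where $H=\mathbb E[hh^\top]$ satisfies $LI\preceq H\preceq UI$ with $L>0$. GD with step size $1/(L+U)$ satisfies*

$$\|A^{(n)}-A^*\|_F\le\rho^n\|A^{(0)}-A^*\|_F,\qquad \mathcal L(A^{(n)})-\mathcal L^*\le\rho^{2n}\big(\mathcal L(A^{(0)})-\mathcal L^*\big),\tag{2}$$

*where $\rho=\frac{U/L-1}{U/L+1}$. No constant step size achieves (2) for all initializations with $\rho<\frac{\kappa(H)-1}{\kappa(H)+1}$.*

### 2.2 Exact and Mini-batch Optimal Transport

Let $z\in\{1,\dots,C\}$ be a class variable with weights $\pi_c>0$, and write $q_j=\sum_c\pi_cq_j^c$ for $j\in\{0,1\}$. A coupling is *optimal* if it minimizes $\mathbb E\|x_1-x_0\|^2$, or equivalently maximizes $\mathbb E\langle x_0,x_1\rangle$. We consider two schemes.

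1. **(OT)** Given $z=c$, the pair $(x_0,x_1)$ is any optimal coupling of $q_0^c$ and $q_1^c$.
2. **(MB)** Draw independent labels $z_1,\dots,z_B$ from $\pi$, and then independent points $X_i\sim q_0^{z_i}$ and $Y_i\sim q_1^{z_i}$. Let $\chi$ maximize $\sum_i\langle X_i,Y_{\chi(i)}\rangle$ over label-preserving permutations, with ties broken by a fixed rule. For an independent uniform index $J$, set $(z,x_0,x_1)=(z_J,X_J,Y_{\chi(J)})$.

In both schemes, $x_j$ has law $q_j^c$ given $z=c$. The case $C=1$ is *global* OT, and $C>1$ is *class-conditional* OT. Scheme (MB) with $C=B=1$ is the independent coupling.

## 3 Theoretical Analysis of FM Training

We first define the statistics that enter our bounds (§3.1). We then state the rate for affine velocity fields (§3.2), show that it is optimal (§3.3), and extend the analysis to nonlinear fields (§3.4).

### 3.1 Problem Setup

In [7], each class consists of one Gaussian mode. Here a class may contain any number of modes.

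**Definition 1 (Modes and widths).** *A mode representation of a distribution $q$ is a random pair $(m,S)$, with $S\succeq0$, such that $x\mid(m,S)\sim\mathcal N(m,S)$ gives $x\sim q$. The widths of the mode are $\lambda_1(S)^{1/2}\le\dots\le\lambda_d(S)^{1/2}$.*

A finite MoG has an evident representation, and **every** distribution has one with $S=0$. Fix any representation of each $q_0^c$ and $q_1^c$. Denote the random latent widths by $a_1\le\dots\le a_d$ and the random data widths by $b_1\le\dots\le b_d$. For $1\le k\le d$, define

$$L_{t,k}=\begin{cases}\displaystyle\sum_c\pi_c\inf_{\gamma\in\Gamma_c}\mathbb E_\gamma\sum_{i=1}^k(sa_i+tb_{k+1-i})^2&\text{under (OT)},\\[3mm]\displaystyle\sum_c\pi_c\sum_{i=1}^k\big(s^2\,\mathbb E_ca_i^2+t^2\,\mathbb E_cb_i^2\big)&\text{under (MB)}.\end{cases}\tag{3}$$

Here $\mathbb E_c$ averages over the modes of class $c$, and $\Gamma_c$ is the set of couplings of the two width vectors in that class. For $k=1$, the infimum is attained by pairing the values of $a_1$ and $b_1$ in opposite order.

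Let $\mu_j^c$ and $\Sigma_j^c$ be the mean and covariance of $q_j^c$. Put $\delta_t^c=s\mu_0^c+t\mu_1^c$ and $G_t=\sum_c\pi_c\delta_t^c(\delta_t^c)^\top$, and define

$$U_t=\sum_c\pi_c\big(s\|\Sigma_0^c\|^{1/2}+t\|\Sigma_1^c\|^{1/2}\big)^2+\|G_t\|.\tag{4}$$

### 3.2 MoG Latents and Arbitrary Data

**Theorem 1 (Convergence Rate for Arbitrary Data).** *Under (OT), or under (MB) with any batch size, for all $t\in[0,1]$ and $1\le k\le d$,*

$$\sum_{i=1}^k\lambda_i(\Sigma_t)\ge L_{t,k},\qquad\lambda_d(\Sigma_t)\le U_t.\tag{5}$$

*If $L_{t,1}>0$, then GD on (1) with step size $1/(L_{t,1}+U_t)$ satisfies (2) with*

$$\rho=\frac{\kappa_t^\star-1}{\kappa_t^\star+1},\qquad\kappa_t^\star:=\frac{U_t}{L_{t,1}}.$$

The proof is in §B.2, and its substance is the lower bound. To control $\Sigma_t$ on a subspace $V$, we compare OT with a coupling that is optimal on $V^\perp$. OT has at least as much total correlation and at most as much on $V^\perp$, so it has at least as much on $V$. The comparison coupling can be chosen so that the Gaussian noise along $V$ does not cancel.

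**Connection with [7].** The model of [7, Theorem 1] is (OT) with one nondegenerate Gaussian per class and $x_1=(I+\Delta_c)x_0$ in class $c$, where $\Delta_c$ is symmetric and $\|\Delta_c\|<1$. The bound on $\kappa(\Sigma_t)$ proved there is

$$\kappa_t^{\rm up}=\Big(\sum_c\pi_c\|\Sigma_0^c\|(1+t\|\Delta_c\|)^2+\|G_t\|\Big)\sum_c\frac{\pi_c}{\lambda_1(\Sigma_0^c)(1-t\|\Delta_c\|)^2}.$$

**Corollary 1.** *In that model, $\kappa_t^\star\le\kappa_t^{\rm up}$. For every $t$, the ratio $\kappa_t^{\rm up}/\kappa_t^\star$ can be arbitrarily large.*

With one Gaussian per class, the bound $\kappa(\Sigma_t)\le\kappa_t^\star$ can also be obtained by applying [3] to each class. That argument does not cover several modes per class, non-Gaussian data, or mini-batches. All three occur in the next result.

**Corollary 2 (PFM on any dataset).** *Partition an arbitrary data distribution into finitely many clusters. Let $q_0$ be the MoG with the cluster weights, means and covariances, after replacing each covariance eigenvalue $\lambda$ by $\max(\lambda,\tau)$, where $\tau>0$. Use (OT) or (MB), either globally or with the clusters as classes. Then*

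$$(1-t)^2\tau I\preceq\Sigma_t\preceq(\|\Sigma_1\|+\tau)I.\tag{6}$$

*If the data lies in a hyperplane, then $\lambda_1(\Sigma_t)=(1-t)^2\tau$.*

The corollaries are proved in §B.3. Theorem 1 has two further consequences.

**Thin modes do not destroy the rate.** Suppose that a fraction $p$ of the latent mass has smallest width at least $a$. Then $L_{t,1}\ge ps^2a^2$, whatever the other modes are. In contrast, $\kappa_t^{\rm up}$ diverges as soon as one mode degenerates.

**The partial sums control the average error.** Suppose that the initial error $D=A^{(0)}-A^*$ is random with $\mathbb E[D^\top D]=I$, and that the step size satisfies $\eta\le1/(2U_t)$. With $L_{t,0}=0$, we show in §B.3 that

$$\mathbb E\|A^{(n)}-A^*\|_F^2\le\sum_{k=1}^d\exp\big(-4\eta n(L_{t,k}-L_{t,k-1})\big).\tag{7}$$

### 3.3 Optimality of the Rate

We next ask whether the same statistics could give a better bound.

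**Theorem 2 (Optimality).** *Let $d\ge2$ and $t\in[0,1]$, and fix the class weights.*

*(i) Under (OT), suppose that each $q_j^c$ is one Gaussian mode whose mean lies on the last coordinate axis and whose covariance is diagonal with positive nondecreasing entries. Then $\kappa(\Sigma_t)=\kappa_t^\star$.*

*(ii) Fix $k<d$, and prescribe in each class any finitely supported laws for $(a_1,\dots,a_k)$ and $(b_1,\dots,b_k)$. Under (OT), and under (MB) for each $B$, there is a sequence of finite MoGs with these width laws along which*

$$\sum_{i=1}^k\lambda_i(\Sigma_t)\to L_{t,k},\qquad\frac{\lambda_d(\Sigma_t)}{U_t}\to1.$$

The proof is in §B.4. For $k=1$ and $L_{t,1}>0$, part (ii) gives $\kappa(\Sigma_t)/\kappa_t^\star\to1$. By Lemma 1, the rate in Theorem 1 therefore fails if $\kappa_t^\star$ is multiplied by any constant smaller than one, whichever constant step size is used.

One might hope to replace the mode widths by the eigenvalues of $\Sigma_0$ and $\Sigma_1$. This works for the independent coupling, where whitening the endpoints whitens the whole path [1]. It fails for OT, as we prove in §B.5.

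**Proposition 1.** *For every $\epsilon>0$, there are two MoGs on $\mathbb R^2$, each with three nondegenerate modes, such that $\Sigma_0=\Sigma_1$ and $\kappa(\Sigma_0)\le1+\epsilon$, while global OT gives $\kappa(\Sigma_{1/2})\ge1/\epsilon$.*

### 3.4 Nonlinear Velocity Fields

A nonlinear model must fit the velocity on small regions. A bound on $\Sigma_t$ alone does not prevent $x_t$ from being degenerate on such a region, so we need a stronger property.

Assume that $a_1\ge a$ and $b_1\ge b$ almost surely in every class, for constants $a,b\ge0$. Put

$$\sigma_t=sa+tb\quad\text{under (OT)},\qquad\sigma_t=\max(sa,tb)\quad\text{under (MB)}.$$

For PFM on arbitrary data, one may take $a=\sqrt\tau$ and $b=0$. Let $\Phi$ denote the standard normal distribution function.

**Theorem 3 (Anti-concentration).** *If $\sigma_t>0$, then for every unit vector $u$, every $w\in\mathbb R$ and every $r\ge0$,*

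$$\mathbb P\big(|\langle u,x_t\rangle-w|\le r\big)\le2\Phi(r/\sigma_t)-1.\tag{8}$$

The proof is in §B.6. Under (OT), equality holds at $w=0$ for $q_0=\mathcal N(0,a^2I)$ and $q_1=\mathcal N(0,b^2I)$. The law of $x_t$ need not be a Gaussian convolution. For example, OT from $\mathcal N(0,1)$ to the uniform law on $\{\pm1\}$ puts no mass on $(-t,t)$.

Now draw $t$ from a law $\nu$ on $[0,1]$, independently of $(x_0,x_1)$, and suppose that $\sigma_t\ge\sigma>0$ almost surely. Let $D_1,\dots,D_M$ be any Borel partition of $\mathbb R^d\times[0,1]$ with

$$p_j:=\mathbb P\big((x_t,t)\in D_j\big)\ge p>0.$$

Let $m_j=\mathbb E[x_t\mid(x_t,t)\in D_j]$. We train the parameters $\theta=(A_j,\beta_j)_{j\le M}$ of the field

$$v_\theta(x,t)=A_j(x-m_j)+\sigma\beta_j\qquad\text{for }(x,t)\in D_j.\tag{9}$$

Finally, define

$$\omega(p)=\int_0^p\Phi^{-1}\Big(\frac{1+r}2\Big)^2dr,\qquad\bar U=\int U_t\,\nu(dt).$$

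**Theorem 4 (Convergence Rate for Piecewise Affine Fields).** *Under (OT) or (MB), GD on $\mathbb E\|v_\theta(x_t,t)-y\|^2$ with step size $1/(\sigma^2\omega(p)+\bar U)$ satisfies (2) with $\rho=\frac{\bar\kappa-1}{\bar\kappa+1}$, where*

$$\bar\kappa=\frac{\bar U}{\sigma^2\omega(p)}\le\frac{6\,\bar U}{\pi\sigma^2p^3}.$$

*For every $p\le1/2$, there is an instance of (OT) whose Hessian has condition number at least $(1-p)\bar\kappa$.*

The proof is in §B.7.

*Remark 1.* The limit of GD is the $L^2$ projection of the true velocity $\mathbb E[y\mid x_t,t]$ onto the fields (9). Simple functions are dense in $L^2$, so a suitable partition makes the approximation error arbitrarily small. The rate does not depend on the shapes of the cells, and the model is never told which mode produced a sample. For PFM with $\nu$ uniform on $[0,T]$ and $T<1$, the theorem applies to every dataset with $\sigma=(1-T)\sqrt\tau$.

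## 4 Conclusion

We determined the worst-case rate of GD for affine FM in terms of the mode widths, under exact and mini-batch OT and for arbitrary data. The analysis shows that a floor on the latent mode covariances keeps the path nondegenerate for $t<1$, whereas well-conditioned endpoint covariances do not. The same floor gives linear convergence for piecewise affine velocity fields.

**Limitations and future work.** Our results concern the population loss and models that are linear in their trainable parameters. In particular, the partition in Theorem 4 is fixed. Learned partitions, deep networks and the quality of generated samples are not covered. Under (MB), Theorem 2 shows that $\sigma_t$ in Theorem 3 is optimal up to a factor $\sqrt2$, and we do not determine the best constant when both $a$ and $b$ are positive.

## References

1. Ahamed, S., Gal, E., Siddiqui, M.S.R., Ghyselincks, S., Eliasof, M., Haber, E.: Preconditioned flow matching. arXiv:2603.02337 (2026)
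2. Albergo, M.S., Vanden-Eijnden, E.: Building normalizing flows with stochastic interpolants. In: ICLR (2023)
3. Altschuler, J.M., Chewi, S., Gerber, P., Stromme, A.J.: Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent. In: NeurIPS (2021)
4. Boïté, S., Delon, J., Nadjahi, K.: Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174 (2026)
5. Burger, M., Erbar, M., Hoffmann, F., Matthes, D., Schlichting, A.: Covariance-modulated optimal transport and gradient flows. arXiv:2302.07773 (2023)
6. Chewi, S., Pooladian, A.A.: An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. Comptes Rendus Mathématique **361** (2023)
7. Ding, T., Xu, Z., Haeffele, B.D., Li, H., Vidal, R.: Parsimonious flow matching for efficient image generation (2026)
8. Gozlan, N., Malamut, H., Waldspurger, I.: Functional inequalities along Wasserstein geodesics. arXiv:2609.39252 (2026)
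9. Han, B.X., Zhu, Z.N.: Sharp Poincaré interpolation along Wasserstein geodesics. arXiv:2607.10769 (2026)
10. Lipman, Y., Chen, R.T.Q., Ben-Hamu, H., Nickel, M., Le, M.: Flow matching for generative modeling. In: ICLR (2023)
11. Liu, X., Gong, C., Liu, Q.: Flow straight and fast: learning to generate and transfer data with rectified flow. In: ICLR (2023)
12. Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer (2011)
13. Muzellec, B., Cuturi, M.: Subspace detours: building transport plans that are optimal on subspace projections. In: NeurIPS (2019)
14. Pooladian, A.A., Ben-Hamu, H., Domingo-Enrich, C., Amos, B., Lipman, Y., Chen, R.T.Q.: Multisample flow matching: straightening flows with minibatch couplings. In: ICML (2023)
15. Tong, A., Fatras, K., Malkin, N., Huguet, G., Zhang, Y., Rector-Brooks, J., Wolf, G., Bengio, Y.: Improving and generalizing flow-based generative models with minibatch optimal transport. TMLR (2024)
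16. Villani, C.: Topics in Optimal Transportation. American Mathematical Society (2003)

## Organization of the Appendix

- §A discusses related results and the origins of our tools.
- §B contains the proofs, in the order of the statements.

## A Review of Prior Art

**Conditioning of FM.** The reduction of affine FM training to $\kappa(\Sigma_t)$ appears in [1,7]. The split of $U_t$ into within-class and between-class parts is taken from [7]. The coupling (MB) comes from [14,15] and is studied further in [4].

**Inequalities along OT paths.** Altschuler et al. [3] show that $\sqrt{\lambda_1}$ is concave and $\sqrt{\lambda_d}$ is convex along barycenters of Gaussians. Covariances along general Wasserstein geodesics are considered in [5, §2.1], including an upper bound by Cauchy–Schwarz. Our upper bound is of that elementary kind. For strongly log-concave endpoints, Han and Zhu [9] and Gozlan et al. [8] prove sharp Poincaré and Talagrand inequalities along the path. These bound the spread of $x_t$ from above, while the lower bound in Theorem 1 and Theorem 3 bound it from below.

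**Tools.** Couplings that are optimal on a subspace were studied by Muzellec and Cuturi [13], and our comparison coupling belongs to this family. The proof of Theorem 3 uses Gaussian integration by parts, as in the Cramér–Rao inequality, which Chewi and Pooladian [6] used to bound OT maps. The example in Proposition 1 resembles the reflected chevrons that [8] uses to disconnect the support of an interpolant.

## B Proofs and Auxiliary Theoretical Results

### B.1 Complementary Results

We use four classical facts.

- *Brenier's theorem* [16]. If $x_0$ has a density, every optimal coupling satisfies $x_1=\nabla\psi(x_0)$ almost surely, for some lower semicontinuous convex $\psi$.
- *Gluing* [16]. Given two random vectors and a Borel function of each, any coupling of the two function values extends to a coupling of the vectors.
- *Ky Fan's principle* [12]. For symmetric $H$, the sum $\sum_{i\le k}\lambda_i(H)$ is the minimum of $\mathrm{tr}(PH)$ over orthogonal projections $P$ of rank $k$.
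- *The trace inequality* [12]. Positive semidefinite $k\times k$ matrices satisfy $\mathrm{tr}(RR')\ge\sum_i\lambda_i(R)\lambda_{k+1-i}(R')$.

*Proof (of Lemma 1).* With step size $\eta$, the error $E_n=A^{(n)}-A^*$ equals $E_0(I-2\eta H)^n$, and the excess loss is $\mathrm{tr}(E_nHE_n^\top)$. The worst-case contraction factor is therefore $\max_i|1-2\eta\lambda_i(H)|$. It is at most $\frac{U-L}{U+L}$ for $\eta=1/(L+U)$, and its minimum over $\eta$ is $\frac{\kappa(H)-1}{\kappa(H)+1}$. ∎

For the next two lemmas, let $V$ be a subspace of dimension $k$, let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$.

**Lemma 2 (Comparison on a subspace).** *Let $(x_0,x_1)$ and $(\tilde x_0,\tilde x_1)$ be couplings of the same two distributions. Suppose that*

$$\mathbb E\langle x_0,x_1\rangle\ge\mathbb E\langle\tilde x_0,\tilde x_1\rangle,\qquad\mathbb E\langle Qx_0,Qx_1\rangle\le\mathbb E\langle Q\tilde x_0,Q\tilde x_1\rangle.\tag{10}$$

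*Then $\mathrm{tr}(P\,\mathrm{Cov}(x_t))\ge\mathrm{tr}(P\,\mathrm{Cov}(\tilde x_t))$, where $\tilde x_t=s\tilde x_0+t\tilde x_1$.*

*Proof.* Subtracting the inequalities gives $\mathbb E\langle Px_0,Px_1\rangle\ge\mathbb E\langle P\tilde x_0,P\tilde x_1\rangle$. The quantity $\mathrm{tr}(P\,\mathrm{Cov}(x_t))$ equals $2st\,\mathbb E\langle Px_0,Px_1\rangle$ plus terms that depend only on the marginals. ∎

**Lemma 3 (Splitting off Gaussian noise).** *Let $(m,S)$ represent $q$. Then $q$ is the law of $x'+R\xi$, where $\xi$ is a standard Gaussian vector in $V$ independent of $(x',S)$, and $R=R(S)$ is a positive semidefinite operator on $V$ with*

$$\lambda_i(R)\ge\lambda_i(S)^{1/2},\qquad i=1,\dots,k.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $S^{1/2}V^\perp$. Write $S=S'+S''$, where

$$S'=S^{1/2}\Pi S^{1/2},\qquad S''=S^{1/2}(I-\Pi)S^{1/2}.$$

Both matrices are positive semidefinite and are Borel functions of $S$. The first has rank at most $d-k$. The second vanishes on $V^\perp$, so it acts on $V$. Set $R=(S''|_V)^{1/2}$ and draw $x'\mid(m,S)\sim\mathcal N(m,S')$. Then $x'+R\xi\sim q$.

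The span of $V^\perp$ and the first $i$ eigenvectors of $R$ has dimension $d-k+i$. It therefore meets $\ker S'$ in a subspace of dimension at least $i$. On that subspace,

$$w^\top Sw=w^\top S''w\le\lambda_i(R)^2\|w\|^2.$$

The Courant–Fischer formula gives $\lambda_i(S)\le\lambda_i(R)^2$. ∎

### B.2 Proof of Theorem 1

The law of total covariance gives

$$\Sigma_t=\sum_c\pi_c\,\mathrm{Cov}(x_t\mid z=c)+G_t.\tag{11}$$

For a unit vector $u$, Minkowski's inequality bounds the standard deviation of $\langle u,x_t\rangle$ in class $c$ by $s\|\Sigma_0^c\|^{1/2}+t\|\Sigma_1^c\|^{1/2}$. Hence $\lambda_d(\Sigma_t)\le U_t$.

For the lower bound, Ky Fan's principle reduces the claim to $\mathrm{tr}(P\Sigma_t)\ge L_{t,k}$ for every subspace $V$ of dimension $k$.

**(a) Exact OT.** Fix a class $c$. Apply Lemma 3 to $q_0^c$ and $q_1^c$, obtaining $(x_j',S_j)$ and $R_j$ for $j=0,1$. Since $R_j\xi\in V$, the vector $Qx_j'$ has the projected law $Q_\#q_j^c$. By gluing, couple $(x_0',S_0)$ with $(x_1',S_1)$ so that $(Qx_0',Qx_1')$ is an optimal coupling of these projected laws.

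Draw a single standard Gaussian $\xi$ in $V$, independent of all these variables, and set

$$\tilde x_0=x_0'+R_0\xi,\qquad\tilde x_1=x_1'+R_1\xi.$$

This is a coupling of $q_0^c$ and $q_1^c$. Within class $c$, the first inequality in (10) holds because $(x_0,x_1)$ is optimal. The second holds because $(Q\tilde x_0,Q\tilde x_1)$ is optimal. Using Lemma 2 and the independence of $\xi$, then the trace inequality, and then Lemma 3, we obtain

$$\begin{aligned}\mathrm{tr}\big(P\,\mathrm{Cov}(x_t\mid z=c)\big)&\ge\mathbb E\|sR_0+tR_1\|_F^2\\&\ge\mathbb E\sum_{i=1}^k\big(s\lambda_i(R_0)+t\lambda_{k+1-i}(R_1)\big)^2\\&\ge\mathbb E\sum_{i=1}^k(sa_i+tb_{k+1-i})^2.\end{aligned}$$

In the last line, the joint law of the widths of $S_0$ and $S_1$ belongs to $\Gamma_c$. Summing over $c$ in (11) proves the claim.

**(b) Mini-batch OT.** By Lemma 3, we can generate the batch as

$$X_i=X_i'+R_i\xi_i,\qquad Y_i=Y_i'+R_i'\xi_i'.$$

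Here the $2B$ vectors $\xi_i,\xi_i'$ are independent standard Gaussians in $V$. They are also independent of the $\sigma$-field $\mathcal F$ generated by $J$, the labels, and all $X_i',Y_i',R_i,R_i'$.

Let $\tilde\chi$ be the lexicographically first label-preserving permutation that maximizes $\sum_i\langle QX_i,QY_{\tilde\chi(i)}\rangle$. It is $\mathcal F$-measurable, because $QX_i=QX_i'$ and $QY_i=QY_i'$.

The pair $(\tilde x_0,\tilde x_1)=(X_J,Y_{\tilde\chi(J)})$ couples $q_0$ and $q_1$. Taking expectations in the defining inequalities of $\chi$ and $\tilde\chi$ gives (10). Given $\mathcal F$, the covariance of $\tilde x_t$ is $s^2R_J^2+t^2(R'_{\tilde\chi(J)})^2$. Since $\tilde\chi$ is a permutation chosen independently of $J$, Lemmas 2 and 3 yield

$$\mathrm{tr}(P\Sigma_t)\ge\frac1B\sum_{i=1}^B\big(s^2\,\mathbb E\|R_i\|_F^2+t^2\,\mathbb E\|R_i'\|_F^2\big)\ge L_{t,k}.$$

This proves (5). The convergence rate follows from Lemma 1 with $h=x_t$. ∎

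### B.3 Proofs of the Consequences of Theorem 1

*Proof (of Corollary 1).* In class $c$ we have $\Sigma_1^c=(I+\Delta_c)\Sigma_0^c(I+\Delta_c)$. Thus $b_1\ge(1-\|\Delta_c\|)a_1$ and $b_d\le(1+\|\Delta_c\|)a_d$, so

$$sa_1+tb_1\ge(1-t\|\Delta_c\|)a_1,\qquad sa_d+tb_d\le(1+t\|\Delta_c\|)a_d.$$

The second inequality bounds $U_t$ by the first factor of $\kappa_t^{\rm up}$. The first, together with the inequality between arithmetic and harmonic means, bounds $1/L_{t,1}$ by the second factor.

For the ratio, take two equally likely centered classes with covariances $I$ and $\epsilon I$, and $\Delta_c=0$. Then $\kappa_t^\star=1$ and $\kappa_t^{\rm up}=(1+\epsilon)^2/(4\epsilon)$. ∎

*Proof (of Corollary 2).* Every latent mode has $a_1\ge\sqrt\tau$. Representing the data with $S=0$, Theorem 1 gives the lower bound in (6).

The floor increases each cluster covariance by at most $\tau I$ and leaves the weights and means unchanged. Hence $\Sigma_0\preceq\Sigma_1+\tau I$. Minkowski's inequality then gives $\|\Sigma_t\|^{1/2}\le s\|\Sigma_0\|^{1/2}+t\|\Sigma_1\|^{1/2}\le(\|\Sigma_1\|+\tau)^{1/2}$.

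Finally, suppose that $\langle u,x_1\rangle=0$ almost surely for a unit vector $u$. Then $u$ is orthogonal to every cluster mean and lies in the kernel of every cluster covariance. Thus $\langle u,x_0\rangle\sim\mathcal N(0,\tau)$ and $u^\top\Sigma_tu=s^2\tau$. ∎

*Proof (of (7)).* Write $\lambda_i=\lambda_i(\Sigma_t)$, $\ell_i=L_{t,i}-L_{t,i-1}$ and $f(\lambda)=e^{-4\eta n\lambda}$. The expected squared error is $\sum_i(1-2\eta\lambda_i)^{2n}\le\sum_if(\lambda_i)$. By convexity,

$$\sum_i\big(f(\ell_i)-f(\lambda_i)\big)\ge\sum_i\big(-f'(\lambda_i)\big)(\lambda_i-\ell_i).$$

The weights $-f'(\lambda_i)$ are nonnegative and nonincreasing in $i$, and the partial sums of $\lambda_i-\ell_i$ are nonnegative by (5). Summation by parts shows that the right side is nonnegative. ∎

### B.4 Proof of Theorem 2

**(i)** In each class, OT acts coordinatewise, and $\mathrm{Cov}(x_t\mid z=c)$ is diagonal with nondecreasing entries $(sa_i+tb_i)^2$. Also $G_t=\|G_t\|e_de_d^\top$. By (11), the extreme eigenvalues of $\Sigma_t$ are $L_{t,1}$ and $U_t$.

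**(ii)** We construct centered distributions, indexed by $\Lambda\to\infty$, such that in each class

$$\sum_{i\le k}\mathrm{Var}(x_{t,i})\le L_{t,k}+o(1),\qquad\mathrm{Var}(x_{t,d})=(1+o(1))U_t,\tag{12}$$

with $L_{t,k}$ and $U_t$ computed for that class. Since $G_t=0$, averaging gives (12) for the full mixture. Ky Fan's principle and Theorem 1 then give both limits. We may therefore assume $C=1$.

*Exact OT.* Take a minimizing $\gamma$ in (3), with atoms $(a^j,b^j)$ and weights $w_j>0$ for $j=1,\dots,N$. Splitting an atom if necessary, assume $N\ge2$. Give latent mode $j$ and data mode $j$ the weight $w_j$ and the mean $\Lambda(j-\bar j)e_d$, where $\bar j=\sum_jjw_j$. Give them diagonal covariances with respective standard deviations

$$(a_1^j,\dots,a_k^j,a_k^j,\dots,a_k^j),\qquad(b_k^j,\dots,b_1^j,b_k^j,\dots,b_k^j).$$

Coupling equal modes shows that the optimal cost is bounded as $\Lambda\to\infty$. By gluing, attach mode labels $\ell,\ell'$ to an optimal pair $(x_0,x_1)$. The triangle inequality gives $\Lambda\|\ell-\ell'\|_{L^2}=O(1)$, so $\mathbb P(\ell\ne\ell')\to0$.

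For $i\le k$, Minkowski's inequality gives

$$\mathbb E\big[x_{t,i}^2\,;\,\ell=\ell'=j\big]\le w_j(sa_i^j+tb_{k+1-i}^j)^2.$$

The event $\{\ell\ne\ell'\}$ contributes $o(1)$, because $x_{t,i}$ has a bounded fourth moment. This proves the first part of (12).

For every $t$, the difference $x_t-\Lambda(\ell-\bar j)e_d$ is bounded in $L^2$. Thus $\mathrm{Var}(x_{t,d})$, $\|\Sigma_0\|$ and $\|\Sigma_1\|$ are all $(1+o(1))\Lambda^2\mathrm{Var}(\ell)$. This proves the second part.

*Mini-batch OT.* Use centered modes with the prescribed weights and diagonal covariances, with standard deviations

$$(a_1,\dots,a_k,a_k,\dots,a_k,\Lambda^2),\qquad(b_1,\dots,b_k,b_k,\dots,b_k,\Lambda).$$

Generate the batches for all $\Lambda$ from the same mode labels and standard normal variables. The last coordinates are $\Lambda^2\zeta_i$ and $\Lambda\zeta_i'$, so the assignment objective divided by $\Lambda^3$ converges to $\sum_i\zeta_i\zeta'_{\chi(i)}$.

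Almost surely, this limit has a unique label-preserving maximizer, and $\chi$ equals it for all large $\Lambda$. Given the class labels, this maximizer is independent of the first $k$ coordinates. Dominated convergence gives $\mathrm{Var}(x_{t,i})\to s^2\mathbb Ea_i^2+t^2\mathbb Eb_i^2$ for $i\le k$. This argument applies in the same way within each class when $C>1$.

For large $\Lambda$ we have $U_t=(s\Lambda^2+t\Lambda)^2$, while $(s\Lambda^2-t\Lambda)^2\le\mathrm{Var}(x_{t,d})\le U_t$. This proves (12). ∎

### B.5 Proof of Proposition 1

Choose $p,\alpha\in(0,1)$ with $\alpha^2(1-p)\ge1/(1+\epsilon)$. Let $w$ take each of the values $\pm1$ with probability $p/2$, and the value $0$ otherwise. Put $v=\alpha(|w|-p)$. Let $q_0$ and $q_1$ be the laws of $(w,-v)$ and $(w,v)$, each convolved with $\mathcal N(0,\delta^2I)$. Then

$$\Sigma_0=\Sigma_1=\mathrm{diag}\big(p,\ \alpha^2p(1-p)\big)+\delta^2I,$$

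which has condition number at most $1+\epsilon$.

Using the same $w$ and the same noise at both ends costs $4\mathbb Ev^2$. By gluing, write the optimal pair as $x_0=(w,-v)+\delta\xi$ and $x_1=(w',v')+\delta\xi'$, where $(w',v')$ has the law of $(w,v)$ and $\xi,\xi'$ are standard Gaussian vectors. The triangle inequality gives

$$4\mathbb Ev^2+O(\delta)\ge\mathbb E(w-w')^2+\mathbb E(v+v')^2=4\mathbb Ev^2+\mathbb E(w-w')^2-\mathbb E(v-v')^2.$$

Since $|v-v'|\le\alpha|w-w'|$, we obtain $(1-\alpha^2)\mathbb E(w-w')^2=O(\delta)$. Hence $x_{1/2}-(w,0)\to0$ in $L^2$ as $\delta\to0$. Therefore $\Sigma_{1/2}\to\mathrm{diag}(p,0)$ and $\kappa(\Sigma_{1/2})\to\infty$. ∎

### B.6 Proof of Theorem 3

Let $\varphi=\Phi'$ and $\mathcal I=\varphi\circ\Phi^{-1}$. The function $\mathcal I$ is concave and satisfies $\mathcal I(1-p)=\mathcal I(p)$. Throughout, $f:\mathbb R\to(0,1)$ is increasing and continuously differentiable, with bounded derivative.

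**Lemma 4.** *Let $W=g(\xi,X)$, where $\xi\sim\mathcal N(0,1)$ is independent of $X$, and $g$ is measurable and nondecreasing in its first argument. Let $\partial_\xi g$ denote the almost everywhere derivative. Then*

$$\mathbb E\big[f'(W)\,\partial_\xi g(\xi,X)\big]\le\mathcal I\big(\mathbb Ef(W)\big).$$

*Proof.* For a bounded nondecreasing function $F$, integration by parts gives $\mathbb E[\xi F(\xi)]=\int\varphi\,dF\ge\mathbb EF'(\xi)$, because the singular part of $dF$ is nonnegative. Applying this given $X$ bounds the left side by $\mathbb E[\xi f(W)]$.

Choose $r$ with $\mathbb P(\xi>r)=\mathbb Ef(W)$. Since $0<f<1$,

$$\mathbb E[(\xi-r)f(W)]\le\mathbb E(\xi-r)_+=\varphi(r)-r\,\mathbb Ef(W).$$

Thus $\mathbb E[\xi f(W)]\le\varphi(r)=\mathcal I(\mathbb Ef(W))$. ∎

Set $W=\langle u,x_t\rangle$. We first prove that

$$\sigma_t\,\mathbb Ef'(W)\le\mathcal I\big(\mathbb Ef(W)\big).\tag{13}$$

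By concavity of $\mathcal I$, inequality (13) is preserved under mixing the law of $W$.

**(a) Exact OT.** It suffices to work within one class. Suppose that $a>0$. Then $x_0$ has an everywhere positive density, so Brenier's theorem gives $x_1=\nabla\psi(x_0)$. The convex function $\psi$ is finite almost everywhere, and hence everywhere. Define

$$K_0(x)=\limsup_{r\downarrow0}\frac{\psi(x+ru)+\psi(x-ru)-2\psi(x)}{r^2}\ge0.$$

Every latent mode covariance dominates $a^2uu^\top$, so we may write $x_0=x'+a\xi u$ with $\xi\sim\mathcal N(0,1)$ independent of $x'$. Almost surely,

$$W=s\langle u,x_0\rangle+t\,\partial_u^+\psi(x_0),$$

where $\partial_u^+$ is the one-sided directional derivative. For fixed $x'$, the right side is nondecreasing in $\xi$, with derivative $a(s+tK_0(x_0))$ almost everywhere. Lemma 4 gives

$$a\,\mathbb E\big[f'(W)(s+tK_0(x_0))\big]\le\mathcal I\big(\mathbb Ef(W)\big).\tag{14}$$

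This proves (13) when $b=0$. The case $a=0$ follows by exchanging latent and data.

Now suppose that $a,b>0$, and let $\psi^*$ be the convex conjugate of $\psi$. Almost surely, $\psi(x_0)+\psi^*(x_1)=\langle x_0,x_1\rangle$. Since $x_1$ has a positive density, $\psi^*$ is finite everywhere and $x_0=\nabla\psi^*(x_1)$ almost surely. Define $K_1$ from $\psi^*$ as $K_0$ was defined from $\psi$. The same argument gives

$$b\,\mathbb E\big[f'(W)(t+sK_1(x_1))\big]\le\mathcal I\big(\mathbb Ef(W)\big).\tag{15}$$

Apply the inequality $\psi(x)+\psi^*(y)\ge\langle x,y\rangle$ at $(x_0+aru,\,x_1+bru)$ and at $(x_0-aru,\,x_1-bru)$. Add the results and subtract twice the equality at $(x_0,x_1)$. This shows that the two second differences sum to at least $2abr^2$. Dividing by $r^2$ and letting $r\downarrow0$ gives

$$a^2K_0(x_0)+b^2K_1(x_1)\ge2ab.\tag{16}$$

Multiply (14) by $sa$ and (15) by $tb$, and add. By (16),

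$$(sa+tb)^2\,\mathbb Ef'(W)\le(sa+tb)\,\mathcal I\big(\mathbb Ef(W)\big),$$

which is (13).

**(b) Mini-batch OT.** Suppose that $\sigma_t=sa$. Fix an index $i$, and write $X_i=X_i'+a\xi u$, with $\xi$ independent of $X_i'$, the labels and the rest of the batch. For each permutation $\chi$, the assignment objective is affine in $\xi$, with slope $a\langle u,Y_{\chi(i)}\rangle$. The slope of a maximizing affine function is nondecreasing in $\xi$, under any tie-breaking rule.

Therefore $W_i=\langle u,sX_i+tY_{\chi(i)}\rangle$ is nondecreasing in $\xi$, with derivative at least $sa$ almost everywhere. Lemma 4 gives (13) for each $W_i$, and hence for $W=W_J$. If $\sigma_t=tb$, exchange the two batches and use $\chi^{-1}$.

**(c) From (13) to (8).** Let $F_\epsilon$ be the distribution function of $W+\epsilon\zeta$, where $\zeta$ is an independent standard normal variable. Apply (13) with $f(x)=\Phi((x-w)/\epsilon)$. Then $\mathbb Ef(W)=1-F_\epsilon(w)$ and $\mathbb Ef'(W)=F_\epsilon'(w)$, so

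$$\sigma_tF_\epsilon'(w)\le\mathcal I(F_\epsilon(w)).$$

Equivalently, $\Phi^{-1}\circ F_\epsilon$ is $1/\sigma_t$-Lipschitz. It follows that

$$F_\epsilon(w+r)-F_\epsilon(w-r)\le\sup_x\big[\Phi(x+2r/\sigma_t)-\Phi(x)\big]=2\Phi(r/\sigma_t)-1.$$

Letting $\epsilon\to0$ proves the bound for open intervals. Continuity of the right side in $r$ extends it to closed intervals. ∎

### B.7 Proof of Theorem 4

The function $\omega$ is increasing and convex, with $\omega(0)=0$ and $\omega(1)=1$. In particular, $\omega(p)\le p$. Since $\varphi\le(2\pi)^{-1/2}$, we have $\Phi^{-1}(\frac{1+r}2)\ge r\sqrt{\pi/2}$, and hence $\omega(p)\ge\pi p^3/6$.

The field (9) is linear in $\theta$, with features $(x-m_j)\mathbf 1_{D_j}$ and $\sigma\mathbf 1_{D_j}$. The cells are disjoint and $m_j$ is the conditional mean. The second-moment matrix $H$ of the features is therefore block diagonal, with blocks

$$H_j=\mathbb E\big[(x_t-m_j)(x_t-m_j)^\top;\,(x_t,t)\in D_j\big]\qquad\text{and}\qquad p_j\sigma^2.$$

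*Lower bound.* Fix a unit vector $u$ and a time $t$ with $\sigma_t\ge\sigma$. Let $p_j(t)$ be the probability that $(x_t,t)\in D_j$ at this time. By Theorem 3, the $r$-quantile of $|\langle u,x_t-m_j\rangle|$ is at least $\sigma\Phi^{-1}(\frac{1+r}2)$.

The integral of a nonnegative random variable over an event of probability $p_j(t)$ is at least the integral of its quantile function over $(0,p_j(t))$. Together with Jensen's inequality, this gives

$$u^\top H_ju\ge\sigma^2\int\omega(p_j(t))\,\nu(dt)\ge\sigma^2\omega(p_j)\ge\sigma^2\omega(p).$$

Also $p_j\sigma^2\ge\sigma^2\omega(p)$.

*Upper bound.* Centering at the conditional mean can only decrease the second moment. By Theorem 1,

$$H_j\preceq\mathbb E[x_tx_t^\top]=\int\Sigma_t\,\nu(dt)\preceq\bar UI.$$

Moreover, $\sigma^2\le\sigma_t^2\le L_{t,1}\le U_t$ almost surely, so $p_j\sigma^2\le\bar U$. Thus $\sigma^2\omega(p)I\preceq H\preceq\bar UI$, and Lemma 1 gives the rate.

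*Optimality.* Take global OT between $\mathcal N(0,a^2I)$ and $\mathcal N(0,b^2I)$ with $a,b>0$. Let $\nu$ be the point mass at $t$, and let $\sigma=\sigma_t$. Then $x_t\sim\mathcal N(0,\sigma^2I)$ and $\bar U=\sigma^2$.

Let $D_1$ be the slab $\{|\langle e_1,x\rangle|\le\sigma\Phi^{-1}(\frac{1+p}2)\}$ and let $D_2$ be its complement. Their probabilities are $p$ and $1-p\ge p$. We have $e_1^\top H_1e_1=\sigma^2\omega(p)$, while $H$ has the eigenvalue $(1-p)\sigma^2$. Therefore $\kappa(H)\ge(1-p)\bar\kappa$. ∎
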